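# Local Uncertainty Principles for the Fourier Transform on Graphs with Defects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uncertainty principles that relate a graph signal to its Fourier transform depend on the coherence of the Laplacian eigenbasis, and a change to one edge can make them vacuous. Perraudin, Ricaud, Shuman and Vandergheynst argued that such a defect should leave most signals unaffected. We prove a sharp form of this statement. Suppose that a graph with $n$ vertices and simple spectrum is altered in $r$ places, by reweighting edges or by attaching arbitrary graphs at vertices. For every $K>1$ there is a projection $P$ of rank at most $2rn/K$ such that the $k$ largest new Fourier coefficients of any signal $f$ carry at most the energy of the $Kk$ largest old ones, plus $\|Pf\|_2^2$. The projection depends only on the original graph and the positions of the defects. Neither eigenvalue gaps nor the size of the perturbation play any role, and the theorem holds for all Hermitian matrices. We deduce local uncertainty principles valid for every signal, bound the number of signals that violate the classical ones, and show that $r$ edges change the mean entropy of the eigenvectors by at most $\ln r+\ln\ln 3r+13$. Finally, we show that sampling $k$-sparse signals on an incoherent graph with $r$ defects takes $\sqrt{rkn}$ measurements in the worst case, up to logarithmic factors.

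## 1 Introduction

A signal cannot be sparse in two mutually incoherent bases [2, 3]. This fact underlies many guarantees for sparse representation and recovery, so one would like to know on which graphs, and for which signals, it applies to the graph Fourier transform. Perraudin, Ricaud, Shuman and Vandergheynst [1] collected the resulting inequalities. A typical one is
$$\|f\|_1\|\hat f\|_1\ \ge\ \mu_{\mathcal G}^{-1}\|f\|_2^2,\qquad \mu_{\mathcal G}=\max_{i,\ell}|u_\ell(i)|, \tag{1}$$
where the $u_\ell$ are the Laplacian eigenvectors. They also pointed out that the coherence $\mu_{\mathcal G}$ is decided by the worst spot in the graph.

**Motivating Example (Part I: a spike on a grid).** The guiding example of [1] is a flat square with a spike in the middle. For a simple version, take a square grid with $n$ vertices, whose coherence is at most $2/\sqrt n$, and make one edge $\{x,y\}$ very heavy. An eigenvector close to $(\delta_x-\delta_y)/\sqrt2$ appears, and (1) becomes nearly trivial. It is suggested in [1] that signals away from the spike should still behave as they do on the intact grid. This is not evident. The typical eigenvalue spacing is $O(1/n)$, so the defect can alter a large fraction of the eigenvectors, and it alters them across the whole grid.

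Three families of earlier results bear on this question.

- The first consists of uncertainty principles on graphs. Some are based on spreads [4], on energy in prescribed sets [5], or on low frequencies [6]. For regular graphs with few short cycles, polynomial filters limit the localization of eigenvectors [7]. The local principle of [1, Theorem 6] bounds the analysis coefficients of the atoms of a filter frame. It covers neither arbitrary signals nor the Fourier basis. Theorem 4 below covers both, with constants computed from a region of the graph and its boundary alone.

- The second is perturbation theory. The Davis–Kahan theorem [8] and expansions for perturbed graph Laplacians [9] need the perturbation to be small compared with eigenvalue gaps. After a rank-one update, the two eigenbases are related by a scaled Cauchy matrix [10, 11], whose entries again involve differences of eigenvalues. Interlacing is free of gaps and norms, but concerns only eigenvalues. Our main result, Theorem 1, is a statement of the same generality about eigenvectors.

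- The third treats low-rank perturbations of special operators, such as Wigner matrices [12] and billiards or tori with a point scatterer [13, 14]. The closest result we know is due to Kurlberg and Ueberschär [14, Theorem 1.5]. Using the pair correlation of the spectrum, they show that most eigenfunctions of a Diophantine torus with one scatterer keep a positive share of their energy on boundedly many unperturbed modes. Corollary 1 shows that, for matrices, this phenomenon requires no information about spacings and occurs for every rank.

**Motivating Example (Part II: what survives).** Alter the grid in any way at $r$ edges or attachment vertices. By Corollary 2, for each $a$, only $O(ra)$ eigenvectors put half of their energy on $a$ grid vertices. For each $m$, all but $m$ vertices satisfy $\|\hat\delta_i\|_1\ge c\sqrt{m/r}$. Thus nine vertices in ten satisfy the inequality (1) of the intact grid up to a factor $O(\sqrt r)$.

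So the intuition of [1] is correct as a statement about *how many* signals are affected. On general graphs it fails as a statement about *where* they are. In Section 5.2, one edge disturbs the vertex farthest from it, and one edge raises $\max_\ell|u_\ell(i)|$ from $n^{-1/2}$ to order $n^{-1/4}$ at every vertex $i$. The exponent $1/4$ is the worst possible.

The proof combines two known tools: the radial isotropic position of Barthe and Forster [15, 16], and the fact that low-rank updates have a low-rank effect on rational matrix functions [17, 18]. The first gives a tight filter bank of low rational degree that is exactly balanced on an arbitrary spectrum. By the second, this filter bank detects the defects only through a small subspace. We then use the filters as coherent states, in the manner of Berezin and Lieb [19, 20].

## 2 Notation and graph signal concentration

### 2.1 Notation

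Graphs are finite, undirected and weighted, and need not be connected. We fix a *reference graph* $\mathcal G_0$ on a set $\mathcal V_0$ of $n$ vertices. Its combinatorial Laplacian $\mathcal L_0$ has an orthonormal eigenbasis $\{u_j^0\}$, eigenvalues $\lambda_j^0$ and coherence $\mu_0=\max_{i,j}|u^0_j(i)|$. A second graph $\mathcal G$ has vertex set $\mathcal V\supseteq\mathcal V_0$, Laplacian $\mathcal L$, orthonormal eigenbasis $\{u_\ell\}$ and eigenvalues $\lambda_\ell$. Both eigenbases are arbitrary.

Let $J:\mathbb C^{\mathcal V_0}\to\mathbb C^{\mathcal V}$ be extension by zero. A signal $f\in\mathbb C^{\mathcal V_0}$ has two Fourier transforms,
$$\hat f^0(j)=\langle f,u^0_j\rangle,\qquad \hat f(\ell)=\langle Jf,u_\ell\rangle .$$
The local coherence of $\mathcal G$ at a vertex $i$ is $\nu_i=\max_\ell|u_\ell(i)|$.

### 2.2 Concentration measures

As in [1], we use the support size $\|x\|_0$, the entropy $H(x)=-\sum_j|x_j|^2\ln|x_j|^2$ of a unit vector, and the concentration $s_p(x)$. The last equals $\|x\|_2/\|x\|_p$ for $1\le p\le2$ and $\|x\|_p/\|x\|_2$ for $2<p\le\infty$.

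We also need two finer measures. For real $t,\tau\ge0$, put
$$E_t(x)=\max\Big\{\sum_j w_j|x_j|^2:\ 0\le w_j\le1,\ \sum_jw_j\le t\Big\},\qquad X_\tau(x)=\sum_j(|x_j|^2-\tau)_+ .$$
For an integer $k$, $E_k(x)$ is the energy of the $k$ largest entries. The function $t\mapsto E_t(x)$ is concave, and it is linear between consecutive integers. Moreover,
$$X_\tau(x)=\max_{t\ge0}\big(E_t(x)-t\tau\big). \tag{2}$$
Rescaling $\tau$ for each entry shows that there are constants $c_p>0$ with
$$\|x\|_p^p=\begin{cases}c_p\displaystyle\int_0^\infty X_\tau(x)\,\tau^{p/2-2}\,d\tau,&2<p<\infty,\\[3mm] c_p\displaystyle\int_0^\infty\big(\|x\|_2^2-X_\tau(x)\big)\,\tau^{p/2-2}\,d\tau,&0<p<2.\end{cases} \tag{3}$$

### 2.3 Graphs with defects

**Definition 1 (Modification).** Let $\mathcal W\subseteq\mathbb C^{\mathcal V_0}$ be a subspace of dimension $r\ge1$. We call $\mathcal G$ a *$\mathcal W$-modification* of $\mathcal G_0$ if the range of $J^*\mathcal L-\mathcal L_0J^*$ lies in $\mathcal W$.

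Write $b_e=\delta_x-\delta_y$ for an edge $e=\{x,y\}$, and let $\Delta_e$ be the change in its weight. Then
$$J^*\mathcal L-\mathcal L_0J^*=\sum_e\Delta_e\,(J^*b_e)\,b_e^* .$$
Hence adding, deleting or reweighting an edge inside $\mathcal V_0$ costs one dimension. Joining a vertex of $\mathcal V_0$ to any number of outside vertices also costs one dimension. Edges outside $\mathcal V_0$ cost nothing. In particular, any graph is a modification of any of its induced subgraphs, with $r$ the number of boundary vertices of the subgraph.

Let $m(\lambda)$ be the multiplicity of $\lambda$ as an eigenvalue of $\mathcal L_0$. We write
$$\kappa=\frac1n\sum_\lambda m(\lambda)^2,\qquad R=2r+\kappa .$$
Thus $\kappa$ is the mean multiplicity, and $R=2r+1$ when the spectrum is simple.

**Example 1.** With their usual eigenbases, the path has $\kappa=1$ and $n\mu_0^2\le2$, and the ring has $\kappa\le2$ and $n\mu_0^2=1$. The square grid has $n\mu_0^2\le4$, and its $\kappa$ is bounded by an absolute constant (Section 7.5).

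Our inequalities use only Definition 1. They therefore hold for any two Hermitian matrices $\mathcal L_0$ and $\mathcal L$ related in this way.

## 3 Rational filter banks adapted to the spectrum

Spectrum-adapted filter banks [21] are designed so that each filter covers about the same number of eigenvalues. We need an exact version, in which the squared filters are rational functions with a common denominator of low degree.

**Lemma 1 (Balanced filter bank).** *Let $\Sigma\subset\mathbb R$ be finite, let $c:\Sigma\to(0,1)$, and let $M\ge1$ be an integer with $\sum_xc(x)\le M$. There is a basis $\mathbf p=(p_1,\dots,p_M)^\top$ of the real polynomials of degree less than $M$ with the following properties. The polynomial $q=\sum_ap_a^2$ has degree $2M-2$ and is positive on $\mathbb R$, and the unit vectors $g(x)=\mathbf p(x)/\sqrt{q(x)}$ satisfy*
$$\sum_{x\in\Sigma}c(x)\,g(x)g(x)^\top\preceq I_M. \tag{4}$$

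This is the theorem of Barthe and Forster [15, 16] applied to the moment curve. We include the proof in Section 7.1. The spacing of the points of $\Sigma$ does not enter, and this is why no gaps appear in our results.

For a complex polynomial $q$ of degree $d$ without real zeros, define
$$\mathcal K(q)=\operatorname{span}\{q(\mathcal L_0)^{-1}\mathcal L_0^{\,j}w:\ w\in\mathcal W,\ 0\le j<d\},\qquad\dim\mathcal K(q)\le rd .$$
In the language of [1], this space is spanned by the kernels $x^j/q(x)$ localized at the defects. The next lemma is a form of the exactness of rational Krylov updates [17, 18].

**Lemma 2.** *Let $\phi=h/q$, where $h$ is a polynomial of degree at most $d$. For every $\mathcal W$-modification, the range of $J^*\phi(\mathcal L)-\phi(\mathcal L_0)J^*$ lies in $\mathcal K(q)$.*

*Proof.* Put $y=J^*u_\ell$. By Definition 1, $(\lambda_\ell-\mathcal L_0)y\in\mathcal W$. The polynomial $\phi(\lambda_\ell)q(x)-h(x)$ vanishes at $\lambda_\ell$, so it equals $(\lambda_\ell-x)h_1(x)$ with $\deg h_1<d$. Therefore
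$$\big(J^*\phi(\mathcal L)-\phi(\mathcal L_0)J^*\big)u_\ell=\big(\phi(\lambda_\ell)-\phi(\mathcal L_0)\big)y=q(\mathcal L_0)^{-1}h_1(\mathcal L_0)(\lambda_\ell-\mathcal L_0)y\in\mathcal K(q).$$
The vectors $u_\ell$ span $\mathbb C^{\mathcal V}$. ∎

**Definition 2 (Defect projection).** Let $K>0$. Let $\Sigma$ be the set of eigenvalues of $\mathcal L_0$ with $m(\lambda)<K$, and let $Q$ be the spectral projection of $\mathcal L_0$ for the remaining eigenvalues. Fix a filter bank given by Lemma 1 for $c(\lambda)=m(\lambda)/K$ and $M=\lceil n/K\rceil$. The *defect projection* $P_K$ is the orthogonal projection onto $\mathcal K(q)+\operatorname{ran}Q$.

The graph $\mathcal G$ plays no part in this definition. Since $\operatorname{rank}Q\le\sum_\lambda m(\lambda)^2/K$, we have
$$\operatorname{rank}P_K\le2r(M-1)+\frac{\kappa n}{K}\le\frac{Rn}{K}. \tag{5}$$
If the spectrum of $\mathcal L_0$ is simple and $K>1$, then $Q=0$ and the rank is at most $2rn/K$.

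## 4 Comparing the concentration of a signal in two graph Fourier bases

### 4.1 A comparison principle for all signals

**Theorem 1 (Comparison principle).** *For every $K>0$, every $\mathcal W$-modification $\mathcal G$, every $f\in\mathbb C^{\mathcal V_0}$ and all $t,\tau\ge0$,*
$$E_t(\hat f)\le E_{Kt}(\hat f^0)+\|P_Kf\|_2^2, \tag{6}$$
$$X_{K\tau}(\hat f)\le X_\tau(\hat f^0)+\|P_Kf\|_2^2. \tag{7}$$

By (5), the error term has mean at most $R/K$ over any orthonormal basis. For most signals, then, the defects can improve sparsity by a factor of order $R$ at most.

*Proof.* Let $F$ be a set of at most $k$ frequency indices of $\mathcal G$. Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto the span of $\{g(\lambda_\ell):\ell\in F\}$, and put
$$\phi(x)=\|\Pi g(x)\|_2^2=\frac{\|\Pi\mathbf p(x)\|_2^2}{q(x)},\qquad\phi_0=\phi\,\mathbf 1_\Sigma .$$
Then $0\le\phi\le1$ on $\mathbb R$, and $\phi(\lambda_\ell)=1$ for $\ell\in F$. Taking the trace of (4) against $\Pi$ gives
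$$\sum_j\phi_0(\lambda^0_j)=K\sum_{\lambda\in\Sigma}c(\lambda)\|\Pi g(\lambda)\|_2^2\le K\operatorname{tr}\Pi\le Kk. \tag{8}$$

Consider the Hermitian operator
$$T=J^*\phi(\mathcal L)J-\phi_0(\mathcal L_0)=\big(J^*\phi(\mathcal L)-\phi(\mathcal L_0)J^*\big)J+Q\phi(\mathcal L_0). \tag{9}$$
It is a difference of two operators between $0$ and $I$, so $\|T\|\le1$. By Lemma 2, its range lies in that of $P_K$, so $T=P_KTP_K$. Using (8), we obtain
$$\sum_{\ell\in F}|\hat f(\ell)|^2\le\langle\phi(\mathcal L)Jf,Jf\rangle=\sum_j\phi_0(\lambda_j^0)|\hat f^0(j)|^2+\langle Tf,f\rangle\le E_{Kk}(\hat f^0)+\|P_Kf\|_2^2. \tag{10}$$
This proves (6) for integer $t$. The left side of (6) is linear between integers and the right side is concave, so (6) holds for all $t$. Subtracting $Kt\tau$ and applying (2) gives (7). ∎

**Corollary 1 (Sparse change of basis).** *Let $\mathcal V=\mathcal V_0$, and let $K\ge1$ be an integer. There are vectors $\tilde u_\ell$, each a combination of at most $K$ of the $u_j^0$, with*
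$$\frac1n\sum_\ell\|u_\ell-\tilde u_\ell\|_2^2\le\frac RK .$$

*Proof.* Keep the $K$ largest terms in the expansion of $u_\ell$. By (6) with $t=1$ and $f=u_\ell$, the squared error is at most $\|P_Ku_\ell\|_2^2$. Sum over $\ell$ and use (5). ∎

**Large multiplicities.** The term $\kappa$ is the cost of allowing every eigenbasis. For each modification, there is an eigenbasis of $\mathcal L$ for which (5)–(7) hold with $R=2r+1$ and suitable projections $P_K$, whatever the multiplicities are. To see this, put $D=\sum_jj\,u_j^0(u_j^0)^*$ and apply Theorem 1 to $\mathcal L_0+\eta D$ and $\mathcal L+\eta JDJ^*$. These matrices satisfy Definition 1, and the first has simple spectrum for small $\eta>0$. Let $\eta\to0$ along a sequence on which the eigenbases converge, and for each $K$ take a limit point of the projections.

### 4.2 An exact inequality on a subspace of small codimension

Eigenvalue interlacing comes from the agreement of two quadratic forms on a subspace of small codimension. The next theorem is its analogue for concentration. Example 3 shows that the constant is essentially exact for a single edge.

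**Theorem 2.** *Suppose that $\mathcal L_0$ has simple spectrum. Let $1\le M<n$ be an integer, and put $K=n/M$. There is a subspace $\mathcal U\subseteq\mathbb C^{\mathcal V_0}$ of codimension at most $r(M-1)$ such that, for every $\mathcal W$-modification, every unit vector $f\in\mathcal U$ and every $p\in[1,\infty]$,*
$$s_p(\hat f)\le K^{|\frac1p-\frac12|}s_p(\hat f^0),\qquad H(\hat f)\ge H(\hat f^0)-\ln K,\qquad\|\hat f\|_0\ge\frac{\|\hat f^0\|_0}{K}.$$

In particular, all the inequalities of [1, Theorems 1 and 2] hold on $\mathcal U$ with $\sqrt K\mu_0$ in place of $\mu_{\mathcal G}$.

*Proof.* Here $Q=0$. Since $q$ is positive, $q=|b|^2$ on $\mathbb R$ for a complex polynomial $b$ of degree $M-1$. Put $\mathcal U=\mathcal K(b)^\perp$.

The function $\phi$ in the proof of Theorem 1 equals $\sum_a|\gamma_a|^2$, where $\gamma_a=(\Pi\mathbf p)_a/b$. Taking adjoints in Lemma 2 gives $\gamma_a(\mathcal L)^*Jf=J\gamma_a(\mathcal L_0)^*f$ for $f\in\mathcal U$. Summing the squared norms over $a$ shows that $\langle Tf,f\rangle=0$ in (10). Hence $X_{K\tau}(\hat f)\le X_\tau(\hat f^0)$ for all $\tau$. By (3),
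$$\|\hat f\|_p^p\le K^{p/2-1}\|\hat f^0\|_p^p\qquad(2<p<\infty),$$
and the reverse inequality holds for $0<p<2$. These are the bounds on $s_p$, the case $p=\infty$ being a limit. Differentiating at $p=2$, where equality holds, gives the entropy bound. Letting $p\to0$ gives the support bound. ∎

### 4.3 Stability of the spectral entropy

For a unit signal $f$, let $H_{\mathcal G}(f)$ be the Shannon entropy of the distribution of its energy among the eigenspaces of $\mathcal L$. If the spectrum is simple, then $H_{\mathcal G}(f)=H(\hat f)$.

**Theorem 3.** *Let $\mathcal G$ be a $\mathcal W$-modification with $\mathcal V=\mathcal V_0$. Let $f_1,\dots,f_m$ be orthonormal, and put $\rho=rn/m$. Then*
$$\frac1m\sum_{i=1}^m\big|H_{\mathcal G}(f_i)-H_{\mathcal G_0}(f_i)\big|\le\ln\rho+\ln\ln3\rho+13 .$$

The proof, in Section 7.2, uses balanced filter banks at all scales at once. When both spectra are simple, taking the $n$ Kronecker deltas gives
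$$\Big|\frac1n\sum_\ell H(u_\ell)-\frac1n\sum_jH(u_j^0)\Big|\le\ln r+\ln\ln3r+13 .$$
Thus one edge changes the mean entropy of the eigenvectors by a bounded amount, although it can change $-2\ln\mu_{\mathcal G}$ by about $\ln n$.

## 5 Local uncertainty principles for the graph Fourier transform

### 5.1 Local uncertainty principle

**Theorem 4 (Local uncertainty).** *For every $K>0$, every $\mathcal W$-modification and every unit signal $f\in\mathbb C^{\mathcal V_0}$,*
$$\|f\|_p\|\hat f\|_p\ge\big(\sqrt K\mu_0\big)^{1-\frac2p}\big(1-\|P_Kf\|_2^2\big),\qquad1\le p\le2, \tag{11}$$
$$\|f\|_0\|\hat f\|_0\ge\frac{1-\|P_Kf\|_2^2}{K\mu_0^2}. \tag{12}$$

These bounds do not depend on the new edge weights or on anything outside $\mathcal V_0$. The parameter $K$ may be optimized separately for each signal.

*Proof.* We have $\|\hat f^0\|_\infty^2\le\mu_0^2\|f\|_1^2\le\mu_0^2\|f\|_0$. So (6) with $t=\|\hat f\|_0$ gives (12).

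For (11), we may assume that $p<2$ and $\varepsilon:=\|P_Kf\|_2^2<1$. Choose $\theta>0$ with $X_\theta(\hat f)=\varepsilon$, and clip the coefficients by setting $y(\ell)=\min(|\hat f(\ell)|,\sqrt\theta)$. Then $\|y\|_2^2=1-\varepsilon$, and $X_\tau(y)=(X_\tau(\hat f)-\varepsilon)_+$ for all $\tau$. By (7), $X_{K\tau}(y)\le X_\tau(\hat f^0)$.

Let $p'$ be the exponent conjugate to $p$. The Hausdorff–Young inequality on $\mathcal G_0$ [1, Theorem 2] states that $\|\hat f^0\|_{p'}\le\mu_0^{2/p-1}\|f\|_p$. Combining it with (3), and passing to the limit if $p'=\infty$, we get
$$\|y\|_{p'}\le K^{\frac12-\frac1{p'}}\|\hat f^0\|_{p'}\le\big(\sqrt K\mu_0\big)^{\frac2p-1}\|f\|_p .$$
Hölder's inequality gives $1-\varepsilon\le\|y\|_p\|y\|_{p'}\le\|\hat f\|_p\|y\|_{p'}$, and (11) follows. ∎

We can now count the exceptions to the classical uncertainty principle. Put $\Gamma=Rn\mu_0^2$. For the graphs of Example 1, $\Gamma=O(r)$ regardless of $n$.

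**Corollary 2.** *Every $\mathcal W$-modification has the following properties.*

*(i) If $f_1,\dots,f_m\in\mathbb C^{\mathcal V_0}$ are orthonormal and $\|f_i\|_1\|\hat f_i\|_1\le A$ for all $i$, then $m\le7\Gamma A^2$.*

*(ii) At most $4\Gamma a/\gamma^2$ eigenvectors $u_\ell$ have energy at least $\gamma$ on a set of $a$ vertices of $\mathcal V_0$. The set may depend on $\ell$.*

*(iii) $\displaystyle\frac1n\sum_{i\in\mathcal V_0}\nu_i^2\le2\sqrt R\,\mu_0$.*

*Proof.* (i) Average (11) over the $f_i$, with $p=1$ and $K=3Rn/m$. By (5), $A\sqrt K\mu_0\ge2/3$, so $m\le\frac{27}4\Gamma A^2$.

(ii) Apply (7) with $f=\delta_i$ and $\tau=\mu_0^2$, and sum over $i$. This gives
$$\sum_{i\in\mathcal V_0}\sum_\ell\big(|u_\ell(i)|^2-K\mu_0^2\big)_+\le\frac{Rn}K. \tag{13}$$
For $K=\gamma/(2a\mu_0^2)$, each eigenvector in question contributes at least $\gamma/2$ to the left side.

(iii) By (13), $\sum_i\nu_i^2\le nK\mu_0^2+Rn/K$. Take $K=\sqrt R/\mu_0$. ∎

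### 5.2 Illustrative examples and sharpness

**Example 2 (A path with cuts).** Let $\mathcal G_0$ be the path, so that $\Gamma\le6r$. Given $a$ with $ra<n$, delete $r$ edges so as to detach $r$ segments of $a$ vertices each. Choose eigenvectors supported on the components. Then $ra$ eigenvectors are each supported on $a$ vertices, and $ra$ deltas have $\|\hat\delta_i\|_1\le\sqrt a$. So parts (i) and (ii) of Corollary 2, the latter for fixed $\gamma$, are sharp up to constants.

For these $m=ra$ deltas, the entropy falls from at least $\ln(n/2)$ to at most $\ln a$. The drop is at least $\ln\rho-\ln2$, so the leading term in Theorem 3 is exact.

Finally, let $r\le K\le n/4$ and $a=\lfloor n/(4K)\rfloor$. The same deltas have $E_a(\hat\delta_i)=1$ and $E_{Ka}(\hat\delta^0_i)\le1/2$. Any projection satisfying (6) therefore has rank at least $ra/2\ge rn/(16K)$. Thus Theorem 1 is optimal up to an absolute constant in the rank.

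The remaining examples use a construction proved in Section 7.3.

**Lemma 3.** *Split a real orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^n$ into groups, spanning subspaces $\mathcal H_a$. Let $b_1,\dots,b_r$ be the vectors of $r$ distinct edges. Suppose that, for each $a$, their projections onto $\mathcal H_a$ are pairwise orthogonal. Let $w_{a,z}$ be the normalized projection of $b_z$ onto $\mathcal H_a$, whenever this projection is nonzero.*

*For every $\varepsilon>0$, there are a connected graph $\mathcal G_0$ with simple spectrum and the given eigenvectors, and a graph $\mathcal G$ obtained by increasing the weights of the $r$ edges, such that each $w_{a,z}$ is within $\varepsilon$ of a unit eigenvector of $\mathcal L$. These eigenvectors belong to distinct simple eigenvalues.*

**Example 3 (The constant in Theorem 2).** Let $r=1$ and $n-1=MK'$ for an integer $K'$. Choose a basis of $\mathbf 1^\perp$ in which all coordinates of $b_1$ are equal, and split it into $M$ groups of size $K'$. Every subspace of codimension at most $M-1$ contains a unit vector $f=\sum_ac_aw_{a,1}$.

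The nonzero entries of $|\hat f^0|$ are the numbers $|c_a|/\sqrt{K'}$, each repeated $K'$ times. On the other hand, $|\hat f|$ is within $\varepsilon\sqrt M$ of the vector $(|c_a|)_a$ padded with zeros. Letting $\varepsilon\to0$ shows that the factor $K=n/M$ in the bounds on $s_p$ and $H$ cannot be lowered below $(n-1)/M$.

**Example 4 (Defects felt at every vertex).** Let $L\ge2$, $s$ and $r$ be powers of two. Let $Y$ and $Z$ be vector spaces over $\mathbb F_2$ with $s$ and $r$ elements, and take
$$\mathcal V_0=\mathbb F_L^2\times Y\times Z\times\mathbb F_2,\qquad n=2L^2sr .$$
We use the normalized characters of this group as the basis. They are real, and $\mu_0=n^{-1/2}$. With $\sigma=(1,-1)$, the edges are $b_z=\delta_0\otimes\delta_0\otimes\delta_z\otimes\sigma$ for $z\in Z$.

Each nontrivial character $\xi$ of $\mathbb F_L^2$ is trivial on exactly one of the $L+1$ lines $\Lambda$ through the origin. For a line $\Lambda$ and a character $\chi$ of $Y$, form a group from all characters $\xi\otimes\chi\otimes\zeta\otimes\sigma$, where $\xi\ne1$ is trivial on $\Lambda$ and $\zeta$ is arbitrary. The normalized projections of the edge vectors onto this group are
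$$w_{\Lambda,\chi,z}=\frac{(\mathbf 1_\Lambda-L^{-1})\otimes\chi\otimes\delta_z\otimes\sigma}{\sqrt{2s(L-1)}}. \tag{14}$$
Put all other nonconstant characters in one last group. There the projection of $b_z$ is a multiple of $\mathbf 1\otimes\delta_0\otimes\delta_z\otimes\sigma$. In each group, different values of $z$ give disjoint supports, so Lemma 3 applies.

Take $s=1$. Every point of $\mathbb F_L^2$ lies on some $\Lambda$. So at every vertex, one of the vectors (14) has squared modulus $(L-1)/(2L^2)\ge1/(4L)$. For small $\varepsilon$, it follows that
$$\nu_i^2\ge\tfrac13\sqrt{r/n}\qquad\text{for every vertex }i .$$
This matches Corollary 2(iii) up to a constant.

**Example 5 (Distance does not protect a signal).** On the cube $\{0,1\}^d$, the Laplacian eigenspaces are spanned by the Walsh characters $\chi_S$ with $|S|=j$. Consider the edge from the origin in direction $1$. Its normalized projection $w_j$ onto the $j$th eigenspace is proportional to $\sum_{|S|=j,\,1\in S}\chi_S$. At the antipode $v=(1,\dots,1)$,
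$$\sum_{j=1}^d|w_j(v)|^2=2^{-d}\sum_{j=1}^d\binom{d-1}{j-1}=\frac12 .$$
Perturb the cube as in the proof of Lemma 3. To make the reference spectrum simple, give direction $j$ the weight $1+2^j\eta'$ with $\eta'$ very small. Then $E_d(\hat\delta_v)$ is arbitrarily close to $1/2$ or larger, whereas $E_d(\hat\delta_v^0)=d2^{-d}$. So $\|P_Kf\|_2^2$ cannot in general be replaced by a quantity that decays with the distance to the defect.

### 5.3 Application: non-uniform sampling

It is proposed in [1] to sample more densely where the local uncertainty principle is weak. A related rule based on local coherence appears in [22]. The defect projection gives such a rule, with a guarantee that is optimal in the worst case. We call $f$ *$k$-sparse* if $\|\hat f\|_0\le k$.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $1\le k\le n$ and $K=\sqrt{R/k}/\mu_0$. Draw*
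$$m\ge C\,n\mu_0\sqrt{Rk}\,\ln^4n$$
*vertices $i_1,\dots,i_m$ independently from the distribution $\pi(i)\propto Kk\mu_0^2+\|P_K\delta_i\|_2^2$. With probability at least $1-1/n$,*
$$\frac12\|f\|_2^2\le\frac1m\sum_{t=1}^m\frac{|f(i_t)|^2}{\pi(i_t)}\le\frac32\|f\|_2^2 \tag{15}$$
*holds simultaneously for all $\mathcal W$-modifications with $\mathcal V=\mathcal V_0$ and all their $k$-sparse signals $f$.*

The proof is in Section 7.4. Inequality (15) is a restricted isometry property, and it guarantees stable recovery of $\lfloor k/2\rfloor$-sparse signals by $\ell^1$ minimization [23, Theorem 6.12]. The samples can be chosen without knowing the new edge weights.

When $\kappa$ and $n\mu_0^2$ are bounded, Theorem 5 uses $O(\sqrt{rkn}\ln^4n)$ samples. Without defects, $k$ times a power of $\ln n$ would suffice. The next example shows that the increase is real, already for one edge.

**Example 6 (Necessity of $\sqrt{rkn}$ samples).** Return to Example 4 and put $k=2s$. Choose $L/2$ disjoint pairs of lines $\{\Lambda,\Lambda'\}$. The signals
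$$(\mathbf 1_\Lambda-\mathbf 1_{\Lambda'})\otimes\delta_y\otimes\delta_z\otimes\sigma,\qquad y\in Y,\ z\in Z,$$
have disjoint supports, and there are $Lsr/2=\frac14\sqrt{rkn}$ of them. Each is a combination of $k$ of the vectors (14). After normalization, each is therefore within $\varepsilon\sqrt k$ of a unit $k$-sparse signal on $\mathcal G$.

Suppose that weights $\omega_i\ge0$ satisfy $\frac12\le\sum_i\omega_i|f(i)|^2\le\frac32$ for all unit $k$-sparse $f$. The constant signal shows that $\omega_i\le3n/2$. If fewer than $\frac14\sqrt{rkn}$ weights are nonzero, they miss one of the supports above. Some unit $k$-sparse $f$ then has $\sum_i\omega_i|f(i)|^2\le\frac32nk\varepsilon^2$, which is a contradiction for small $\varepsilon$.

## 6 Conclusion

Low-rank perturbations can rotate individual eigenvectors by large angles, but their effect on spectral concentration obeys universal bounds. A factor $K$ in sparsity can be traded against an exceptional space of dimension $O(rn/K)$, and this tradeoff is optimal. For a simple spectrum, the exceptional space is spanned by spectrum-adapted atoms centered at the defects. Correlation with these atoms, rather than distance in the graph, is what controls the loss in the uncertainty principle.

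The bounds are informative when $r$ is small compared with $n$. They say little about a region whose boundary is as large as the region itself. We do not know whether the $\ln\ln$ term in Theorem 3 is needed. The graphs in Examples 4 and 6 are dense, and it remains open whether bounded degree improves the exponents in Corollary 2(iii) and Theorem 5.

## 7 Appendix

### 7.1 Balanced filter banks

*Proof of Lemma 1.* By adding points with weights in $(0,1)$, we may assume that $\sum_xc(x)=M$. Then $|\Sigma|>M$. Put $v_x=(1,x,\dots,x^{M-1})^\top$, and for $t\in\mathbb R^\Sigma$ define
$$S(t)=\sum_xe^{t_x}v_xv_x^\top,\qquad G(t)=\ln\det S(t)-\sum_xc(x)t_x .$$
By the Cauchy–Binet formula, $\det S(t)=\sum_{|I|=M}D_I\exp(\sum_{x\in I}t_x)$, where each $D_I>0$ is a squared Vandermonde determinant. Let $I$ index the $M$ largest coordinates of $t$, and let $\theta$ be the smallest of these. Then
$$G(t)-\ln D_I\ge\sum_{x\in I}(1-c(x))(t_x-\theta)+\sum_{x\notin I}c(x)(\theta-t_x)\ge c_*(\max t-\min t),$$
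where $c_*=\min_x\min(c(x),1-c(x))>0$. Also, $G$ is unchanged when a constant is added to all coordinates. Hence $G$ attains its minimum.

At a minimizer, with $S=S(t)$, the vanishing of the gradient says that $e^{t_x}v_x^\top S^{-1}v_x=c(x)$ for $x\in\Sigma$. Put $\mathbf p(x)=S^{-1/2}v_x$. Then $q(x)=v_x^\top S^{-1}v_x$ is positive and has degree $2M-2$. Finally,
$$\sum_xc(x)g(x)g(x)^\top=\sum_xe^{t_x}S^{-1/2}v_xv_x^\top S^{-1/2}=I_M .$$
Dropping the added points gives (4). ∎

### 7.2 Stability of the spectral entropy

*Proof of Theorem 3.* In this proof, $\Sigma$ is the union of the two spectra, so $|\Sigma|\le2n$. Put $K=24\rho\ln3\rho$ and $K_s=2^sK$ for $s\ge0$. Let $g_s$ and $q_s$ be given by Lemma 1 with $c\equiv1/K_s$ and $M_s=\lceil|\Sigma|/K_s\rceil$. By (4), the matrix
$$\Phi_s(x,y)=\langle g_s(x),g_s(y)\rangle^2,\qquad x,y\in\Sigma,$$
has column sums at most $K_s$. Let $\Pi_s$ be the orthogonal projection onto $\mathcal K(q_sq_{s+1})$. Its rank is at most $2r(M_s+M_{s+1}-2)\le6rn/K_s$.

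Fix a unit signal $f$. Let $\alpha$ and $\beta$ be its energy distributions on $\Sigma$ for $\mathcal L_0$ and $\mathcal L$. For a real function $\psi$ on $\Sigma$, write
$$\Delta(\psi)=\sum_x(\beta(x)-\alpha(x))\psi(x)=\big\langle(\psi(\mathcal L)-\psi(\mathcal L_0))f,f\big\rangle .$$

*Step 1: a common majorant.* We use the iteration of Rubio de Francia [24]. The nonnegative matrix $\Phi=\sum_{s\ge0}2^{-s-2}K_s^{-1}\Phi_s$ has column sums at most $1/2$. Define
$$w=\sum_{j\ge0}\Phi^j\big(\alpha+\beta+|\Sigma|^{-1}\mathbf 1\big).$$
Then $w>0$, $w\ge\alpha$, $w\ge\beta$ and $\sum_xw(x)\le6$. Also $\Phi w\le w$, so $\Phi_sw\le4^{s+1}Kw$.

Gibbs' inequality and the bound $w\ge\alpha$ give
$$H_{\mathcal G_0}(f)-\ln6\le-\sum_x\alpha(x)\ln w(x)\le H_{\mathcal G_0}(f).$$
The same holds for $\beta$ and $H_{\mathcal G}(f)$. Therefore
$$|H_{\mathcal G}(f)-H_{\mathcal G_0}(f)|\le\ln6+|\Delta(\ln w)|. \tag{16}$$

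*Step 2: rational approximations to $\ln w$.* The matrix $S_s=\sum_xw(x)g_s(x)g_s(x)^\top$ is positive definite, because $M_s\le|\Sigma|$ and any $M_s$ of the vectors $g_s(x)$ are independent. Put
$$\psi_s(x)=g_s(x)^\top(\ln S_s)\,g_s(x).$$
This is a polynomial of degree at most $\deg q_s$ divided by $q_s$. By Jensen's inequality,
$$-\ln\big(g_s(x)^\top S_s^{-1}g_s(x)\big)\le\psi_s(x)\le\ln\big(g_s(x)^\top S_sg_s(x)\big).$$
For $x\in\Sigma$, the left side is at least $\ln w(x)$, since $S_s\succeq w(x)g_s(x)g_s(x)^\top$. The right side equals $\ln(\Phi_sw)(x)$. Hence, on $\Sigma$,
$$0\le\psi_s-\ln w\le B_s:=\ln(4^{s+1}K). \tag{17}$$

*Step 3: telescoping.* By (17), $|\Delta(\ln w-\psi_0)|\le B_0$. On $\Sigma$, the function $\psi=\psi_s-\psi_{s+1}$ takes values in an interval of length $B_s+B_{s+1}$. So the Hermitian operator $\psi(\mathcal L)-\psi(\mathcal L_0)$ has norm at most $B_s+B_{s+1}$. By Lemma 2, its range lies in that of $\Pi_s$. For large $s$ we have $M_s=1$, so $\psi_s$ is constant and $\Delta(\psi_s)=0$. It follows that
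$$|\Delta(\ln w)|\le B_0+\sum_{s\ge0}(B_s+B_{s+1})\|\Pi_sf\|_2^2 .$$

The projections do not depend on $f$, and $\frac1m\sum_i\|\Pi_sf_i\|_2^2\le6\rho/K_s$. By (16), the average in the theorem is at most
$$\ln(24K)+\frac{6\rho}K\big(4\ln K+10\ln4\big).$$
With $u=\ln3\rho\ge\ln3$, this equals
$$\ln\rho+\ln u+\ln576+1+\frac{\ln u}u+\frac{8\ln2}u .$$
Since $(\ln u)/u\le1/e$, the last four terms sum to less than $13$. ∎

### 7.3 Construction of the examples

*Proof of Lemma 3.* Let $\Pi_a$ be the projection onto $\mathcal H_a$. Choose distinct numbers $\theta_a$ close to $1$, and put $A=\sum_a\theta_a\Pi_a$. This matrix annihilates constants and is close to $I-\frac1n\mathbf 1\mathbf 1^\top$. It is therefore the Laplacian of a complete graph with positive weights.

Put $B=\sum_zt_zb_zb_z^\top$. Choose the $t_z>0$ so that, for each $a$, the nonzero numbers $t_z\|\Pi_ab_z\|_2^2$ are distinct. By the orthogonality assumption, these numbers are simple eigenvalues of the compression of $B$ to $\mathcal H_a$, with eigenvectors $w_{a,z}$. First-order perturbation theory for a multiple eigenvalue [25, Chapter II] shows that, for small $\eta>0$, the matrix $A+\eta B$ has simple eigenvalues
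$$\theta_a+\eta\,t_z\|\Pi_ab_z\|_2^2+O(\eta^2),$$
with unit eigenvectors tending to $w_{a,z}$ as $\eta\to0$. Fix $\eta$ so that they are within $\varepsilon/2$ of their limits.

Obtain $\mathcal L_0$ by slightly separating the nonzero eigenvalues of $A$, keeping the given basis. Put $\mathcal L=\mathcal L_0+\eta B$. Simple eigenvalues and their eigenvectors vary continuously, so a sufficiently small separation gives the claim. ∎

### 7.4 The sampling guarantee

We use the following theorem of Brugiapaglia, Dirksen, Jung and Rauhut.

**Theorem 6** ([26, Theorem 1.1])**.** *There are absolute constants $\delta_0,c_0,c_1>0$ with the following property. Let $\xi_1,\dots,\xi_m$ be independent copies of a random vector $\xi\in\mathbb C^N$ with $\|\xi\|_\infty\le B$. Let $\mathcal S\subseteq\{x:\|x\|_1\le\sqrt s\}$ and $0<\delta<\delta_0$, and suppose that*
$$m\ge c_0B^2\delta^{-2}s\ln(eN)\ln^2(sB^2/\delta).$$
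*Then, with probability greater than $1-2\exp(-\delta^2m/(sB^2))$,*
$$\sup_{x\in\mathcal S}\Big|\frac1m\sum_t|\langle x,\xi_t\rangle|^2-\mathbb E|\langle x,\xi\rangle|^2\Big|\le c_1\delta\Big(1+\sup_{x\in\mathcal S}\mathbb E|\langle x,\xi\rangle|^2\Big).$$

*Proof of Theorem 5.* By (5), the normalizing constant of $\pi$ is at most
$$Z:=nKk\mu_0^2+\frac{Rn}K=2n\mu_0\sqrt{Rk}.$$
Since $R\le3n$ and $n^{-1/2}\le\mu_0\le1$, we have $2\le Z\le4n^2$.

Let $d=\operatorname{rank}P_K$. The range of $P_K$ has an orthonormal basis $e_1,\dots,e_d$ with
$$d\,|e_a(i)|^2\le6\ln n\,\|P_K\delta_i\|_2^2\qquad\text{for all }a,i .$$
This is trivial if $d\le1$. Otherwise choose the basis at random from Haar measure. Each inequality then fails with probability at most $(1-6\ln n/d)_+^{d-1}\le n^{-3}$, and there are at most $n^2$ of them.

Let $\{D_j\}$ be the dictionary consisting of the vectors $\sqrt{Kk}\,u_j^0$ and $\sqrt d\,e_a$. It has at most $2n$ atoms, and $|D_j(i)|^2\le6Z\ln n\cdot\pi(i)$.

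Let $f$ be a unit $k$-sparse signal on any modification with $\mathcal V=\mathcal V_0$. Take $F$ to be the support of $\hat f$ in the proof of Theorem 1. Then (9) gives
$$f=\phi(\mathcal L)f=\phi_0(\mathcal L_0)f+Tf .$$
By (8) and the Cauchy–Schwarz inequality, the coefficients of the first term in the basis $\{u_j^0\}$ have $\ell^1$-norm at most $\sqrt{Kk}$. The second term lies in the range of $P_K$ and has norm at most $1$, so its coefficients in $\{e_a\}$ have $\ell^1$-norm at most $\sqrt d$. Thus $f=\sum_jx_jD_j$ for some $x$ in
$$\mathcal S=\Big\{x:\ \|x\|_1\le2,\ \Big\|\sum_jx_jD_j\Big\|_2=1\Big\}.$$
This set does not depend on the modification.

Put $\xi=\big(\overline{D_j(i)}/\sqrt{\pi(i)}\big)_j$, with $i$ drawn from $\pi$. Then $\langle x,\xi\rangle=f(i)/\sqrt{\pi(i)}$, and $\mathbb E|\langle x,\xi\rangle|^2=1$ on $\mathcal S$. Apply Theorem 6 with $s=4$, $B^2=6Z\ln n$ and a constant $\delta<\min(\delta_0,1/(4c_1))$. For large $C$, its hypothesis on $m$ holds and its failure probability is at most $1/n$. Its conclusion gives (15). ∎

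### 7.5 Multiplicities of the square grid

The $L\times L$ grid has eigenvalues $4-2\cos(\pi a/L)-2\cos(\pi b/L)$, for $0\le a,b<L$. Hence $\sum_\lambda m(\lambda)^2$ is at most the number of quadruples of $2L$-th roots of unity with
$$x_1+x_1^{-1}+x_2+x_2^{-1}-x_3-x_3^{-1}-x_4-x_4^{-1}=0 .$$
Mann's theorem [27] concerns vanishing sums of $h$ roots of unity with nonzero rational coefficients and no vanishing proper subsum. It states that the order of the ratio of any two of the roots divides the product of the primes up to $h$. For $h\le8$, this product divides $210$.

Split the sum above into minimal vanishing subsums. Each variable then satisfies either $x_i^{420}=1$, or $(x_ix_j^{\pm1})^{210}=1$ for some $j\ne i$. There are boundedly many patterns of such relations. In each pattern, at most two variables are free, and they determine the others up to boundedly many choices. So there are $O(L^2)=O(n)$ quadruples, and $\kappa=O(1)$.
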